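\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{T}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Asmp}{Assumption}
\newtheorem{Df}{Definition}
\newtheorem{R}{Remark}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Linear Convergence of the Distributed Gradient Method with Non-uniform Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed gradient method is studied for smooth strongly convex problems when each agent uses its own sequence of nonnegative step sizes. The method stores one vector per agent, and it is commonly believed to need an auxiliary variable or exact averaging to reach the optimum at a linear rate. It is proved that step sizes alone can suffice, and a necessary and sufficient condition on the network is given. For two agents with symmetric weights and second eigenvalue $\lambda>0$, a linear rate is possible exactly when $\lambda\geq 1/3$. Below this threshold, the best worst-case error after $N$ iterations is $\exp(-\Theta(\sqrt N))$. The same rate is optimal on almost every undirected network of three or more agents, and on every sufficiently large network whose adjacency matrix is invertible and has weights bounded below. On these networks, bounding the sum of the squared step sizes worsens the optimal error to $\exp(-\Theta(N^{1/3}))$. The proofs reduce the optimization problem to a linear matrix recursion that does not involve the objective functions.
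\end{abstract}

\section{Introduction}
In distributed optimization, the agents of a network minimize a sum of private objective functions by exchanging estimates with their neighbors. The basic algorithm is the distributed (sub)gradient method \cite{NO,NOP}, in which an agent averages the estimates it receives and then moves along its own negative gradient.

Even on smooth strongly convex problems this method is slow. With a constant step size it reaches only a neighborhood of the minimizer \cite{Yuan}, and polynomially decaying step sizes give polynomial rates. Inserting more and more averaging rounds between gradient steps \cite{Chen,Berahas} gives an error $\exp(-c\sqrt N)$ after $N$ rounds. Linear rates have been obtained by adding a second variable, as in EXTRA \cite{EXTRA} and gradient tracking \cite{QuLi}, where the agents' step sizes may also differ \cite{NOSU}. Two impossibility results suggest that the second variable is necessary. Ref.~\cite{QuLi} excludes a linear rate when the agents share a step size that has a limit. Ref.~\cite{Sund} shows that no linear time-invariant method that is identical across agents and stores a single vector solves the problem.

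Wang and Ren \cite{WR} asked how widely the step sizes can be chosen. They dropped square summability, for which they saw no evident meaning, and in a final remark they allowed non-uniform step sizes whose ratios tend to one. This raises the question of what a wider choice can achieve. For the centralized gradient method, the power of step size schedules is now well understood \cite{AP,JH}. A network offers a further freedom, since different agents can follow different schedules.

In this paper we allow arbitrary non-uniform schedules, subject only to nonnegativity and a cap. First, we characterize the networks on which some schedule makes the points where the agents take their gradient steps converge linearly to the exact minimizer (Theorem~\ref{T1}). Second, we exhibit such networks, on which exact averaging never occurs (Theorem~\ref{T2}). In the simplest one, two agents give each other the weight $1/3$ and take a constant step in turn. The results of \cite{QuLi,Sund} do not apply to it, because its step sizes are periodic and differ between agents. Third, we show that such networks are exceptional when there are three or more agents, and we determine the optimal rate on typical networks, both with and without square summability (Theorem~\ref{T3}).

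The idea behind the linear rate is that the disagreement between agents can store the local gradients at the optimum. Vectors of the form $x-\alpha\nabla f_i(x)$ serve as memory in the incremental methods of \cite{Finito,DIAG} as well, but there a central processor averages them exactly. Here the given weights must return an agent to the minimizer at just the times when it takes a step. A comparison of two scalar problems shows that every fast schedule must nearly have this property. A determinant identity and an algebraic argument then show when it cannot be sustained.

\paragraph{Notations}
The vector of ones is $\one$, the unit vectors are $e_i$, and $J=I-\frac1n\one\one^T$. For a matrix or one of its rows, $\|\cdot\|$ is the largest absolute entry. For other vectors it is the Euclidean norm. We write $\osc Y=\max_{i,l,j}|Y_{ij}-Y_{lj}|$. Inequalities and absolute values of vectors and matrices are entrywise. The positive constants $c,C$ may change from line to line and never depend on $N$.

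\section{Preliminaries}
\subsection{Graph Theory}
A network of $n\geq2$ agents is described by a row stochastic adjacency matrix $A=(a_{ij})$, with $a_{ij}>0$ when agent $i$ receives from agent $j$. Let $\eta$ be its smallest positive entry. Suppose that the graph is strongly connected and that all $a_{ii}$ are positive. Counting walks shows that every positive entry of $A^t$ is at least $\eta^t$, and that for $t\geq1$
\begin{equation}\label{pos}
(A^t)_{ij}\geq\eta^n\quad\text{if } t\geq n \text{ or } a_{ij}>0 .
\end{equation}
By the Perron--Frobenius theorem \cite{HJ}, there are a positive stochastic vector $q$ and $\rho\in(0,1)$ such that
\begin{equation}\label{mix}
q^TA=q^T,\qquad \|A^t-\one q^T\|\leq C\rho^t .
\end{equation}
In particular, $\osc(A^tY)\leq C\rho^t\|Y\|$.

\subsection{Convex Optimization}
Fix $0<\mu<L$. If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $0\leq\alpha\leq1/L$, then the gradient step is a contraction:
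\begin{equation}\label{contr}
\|x-\alpha\nabla f(x)-y+\alpha\nabla f(y)\|\leq(1-\alpha\mu)\|x-y\| .
\end{equation}

\section{Problem Statement}
The agents seek the minimizer $x^\star$ of $\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $d$ is arbitrary. They run the unconstrained algorithm of \cite{WR} with non-uniform step sizes:
\begin{equation}\label{alg}
\begin{split}
v_i(k)&=\sum_{j=1}^na_{ij}x_j(k),\\
x_i(k+1)&=v_i(k)-\alpha_i(k)\nabla f_i(v_i(k)).
\end{split}
\end{equation}

\begin{Asmp}\label{A1}
The matrix $A$ is row stochastic with positive diagonal, and its graph is strongly connected.
\end{Asmp}
\begin{Asmp}\label{A2}
Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $\|x_i(0)-x^\star\|\leq1$ and $\|\nabla f_i(x^\star)\|\leq1$.
\end{Asmp}
The last two bounds only fix the scale.

\begin{Asmp}\label{A3}
The step sizes are chosen in advance and satisfy $0\leq\alpha_i(k)\leq\bar\alpha$, where $\bar\alpha\in(0,1/\mu)$ is fixed.
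\end{Asmp}
The step sizes may depend on $A$, $\mu$, $L$ and the horizon. The cap can be taken above the classical values $1/L$ and $2/(L+\mu)$.

A \emph{schedule} is a sequence of nonnegative diagonal matrices $D(k)=\mathrm{diag}(\alpha_1(k),\dots,\alpha_n(k))$. Agent $i$ \emph{steps} at time $k$ if $\alpha_i(k)>0$. We write
\[
\sigma_i[k,k')=\sum_{k\leq s<k'}\alpha_i(s),\qquad \tau(k)=\sum_i\alpha_i(k),
\]
and $\tau[k,k')=\sum_i\sigma_i[k,k')$. The error of a schedule and the optimal error are
\[
\mathcal E_N(D)=\min_i\ \sup\|v_i(N)-x^\star\|,\qquad E_N=\inf_D\mathcal E_N(D).
\]
The supremum is over the problems in Assumption~\ref{A2} and the infimum is over the schedules in Assumption~\ref{A3}. Lower bounds on $E_N$ therefore apply to every agent. We let $E_N(Q)$ be the infimum under the additional constraint $\sum_{i,k}\alpha_i(k)^2\leq Q$.

The following notion involves only the network.

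\begin{Df}
A schedule is \emph{unbiased} if there are $n\times n$ matrices $Z(k)$, $k\geq0$, with zero row sums such that
\begin{equation}\label{Z}
Z(k+1)=A\big(Z(k)+D(k)J\big),\qquad D(k)Z(k)=0 .
\end{equation}
It is \emph{persistent} if it is bounded and $\liminf_{N}\sigma_i[0,N)/N>0$ for all $i$.
\end{Df}
Row $i$ of $Z(k)$ records how unevenly the gradients of the different agents have entered $v_i(k)$. The second condition in \eqref{Z} lets an agent step only when its row vanishes. Both properties are preserved when $D$ and $Z$ are multiplied by a positive number.

\section{Main Results}
\subsection{A Necessary and Sufficient Condition}
We first show that an accurate schedule is nearly unbiased over a long stretch. Fix $\theta>0$ so small that $h=\mu+\theta$ satisfies $h+\theta\leq L$ and $(h+\theta)\bar\alpha<1$. For a schedule satisfying Assumption~\ref{A3}, let $Y(0)=0$ and
\begin{equation}\label{Y}
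Y(k+1)=A\big(Y(k)+D(k)J-hD(k)Y(k)\big).
\end{equation}
By induction, $Y(k)$ has zero row sums and $\|Y(k)\|\leq1/h$.

\begin{Lm}\label{L1}
There are $c,C,\ell_0>0$, depending only on $A,\mu,L,\bar\alpha$, with the following property. Suppose that $\mathcal E_N(D)\leq e^{-\ell}$ with $\ell\geq\ell_0$, and put $r=e^{-\ell/6}$. Then there are $k_0<k_1<k_2\leq N$ such that, for all $i,j$ and $k_0\leq k\leq k'\leq k_2$,
\begin{gather}
\sum_{k_0\leq s<k_2}\|D(s)Y(s)\|\leq r^2,\label{defect}\\
\sigma_i[k_0,k_1)\geq c\ell,\qquad \sigma_i[k_1,k_2)\geq1,\label{mass}\\
\big|q_i\sigma_i[k,k')-q_j\sigma_j[k,k')\big|\leq C.\label{bal}
\end{gather}
\end{Lm}
\begin{proof}
Let agent $l$ attain the minimum in $\mathcal E_N(D)$. Choose $C_1$ such that $1-(h+\theta)a\geq e^{-C_1a}$ on $[0,\bar\alpha]$. Then
\begin{equation}\label{transport}
A\big(I-(h+\theta)D(k)\big)\geq e^{-C_1\tau(k)}A .
\end{equation}
For the scalar problem $f_i(x)=hx^2/2$, $x_i(0)=1$, this gives $e^{-\ell}\geq v_l(N)\geq e^{-C_1\tau[0,N)}$. Hence $\tau[0,N)\geq\ell/C_1$.

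Next fix $j$ and consider two scalar problems, both started at zero:
\[
f_i'(x)=hx-J_{ij},\qquad \tilde f_i'(x)=hx-\theta|x|-J_{ij}.
\]
Both satisfy Assumption~\ref{A2} with $x^\star=0$. In the first, $v(k)$ is column $j$ of $Y(k)$. The difference $w=\tilde v-v$ starts at zero. If $w(k)\geq0$, then $|\tilde v(k)|\geq|v(k)|-w(k)$, and so
\[
w(k+1)\geq A\Big(\big(I-(h+\theta)D(k)\big)w(k)+\theta D(k)|v(k)|\Big)\geq0 .
\]
By induction this holds for all $k$. With \eqref{pos} and \eqref{transport} we obtain
\[
2e^{-\ell}\geq w_l(N)\geq\theta\eta^n\sum_{k\leq N-n}e^{-C_1\tau[k,N)}\sum_i\alpha_i(k)|Y_{ij}(k)| .
\]
Let $k_0$ be the least index with $\tau[k_0,N)\leq\ell/(2C_1)$, and let $k_2=N-n$. The step sizes are bounded, so $\tau[k_0,k_2)\geq\ell/(2C_1)-C$. Summing the last display over $j$ bounds the left side of \eqref{defect} by $Ce^{-\ell/2}$, which is at most $r^2$ for large $\ell$.

Multiply \eqref{Y} by $q^T$ on the left and by $e_i-e_j$ on the right, and sum over $[k,k')$. Together with \eqref{defect} and $\|Y\|\leq1/h$, this gives \eqref{bal}. Finally, choose $k_1$ to split $\tau[k_0,k_2)$ in half, up to one iteration. Then \eqref{mass} follows from \eqref{bal} for large $\ell$.
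\end{proof}

\begin{T}\label{T1}
Under Assumptions \ref{A1}--\ref{A3}, the following are equivalent.
\begin{itemize}
\item[(a)] For some $c>0$, $E_N\leq e^{-cN}$ for infinitely many $N$.
\item[(b)] The matrix $A$ admits a persistent unbiased schedule.
\item[(c)] There is a single schedule, in which every agent steps infinitely often, such that
\[
\|v_i(k_i(N))-x^\star\|\leq Ce^{-cN}
\]
for all problems, all $i$ and all large $N$. Here $k_i(N)$ is the last time before $N$ at which agent $i$ steps.
\end{itemize}
Every schedule in (b), scaled so that its step sizes are at most $\min\{\bar\alpha,1/L\}$, has the property in (c).
\end{T}
\begin{proof}
(b)$\Rightarrow$(c). Scale the schedule as stated. Put $b_j=\nabla f_j(x^\star)$, so that $\sum_jb_j=0$, and define
\begin{equation}\label{orbit}
\hat v_i(k)=x^\star-\sum_jZ_{ij}(k)b_j .
\end{equation}
If agent $i$ steps at time $k$, then $\hat v_i(k)=x^\star$. Hence $\alpha_i(k)\nabla f_i(\hat v_i(k))=\alpha_i(k)\sum_jJ_{ij}b_j$ for all $i$ and $k$. By \eqref{Z}, $\hat v$ obeys the same recursion as $v$. By \eqref{contr}, the distances $u_i(k)=\|v_i(k)-\hat v_i(k)\|$ satisfy
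\[
u(k+1)\leq A(I-\mu D(k))u(k).
\]
Thus $\max_iu_i(k)$ is nonincreasing, and \eqref{pos} gives
\[
\max_iu_i(k+n)\leq(1-\mu\eta^n\tau(k))\max_iu_i(k).
\]
Apply this along the residue class modulo $n$ that carries the largest share of $\tau[0,k-n)$. The result is
\[
\max_iu_i(k)\leq C\exp\big(-\mu\eta^n\tau[0,k-n)/n\big)\leq Ce^{-ck}.
\]
Persistence implies $k_i(N)\geq cN$ for large $N$, and $\hat v_i(k_i(N))=x^\star$. This proves (c).

(c)$\Rightarrow$(a). Consider the times at which agent 1 steps.

(a)$\Rightarrow$(b). For infinitely many $N$, Lemma~\ref{L1} applies to some schedule with $\ell$ proportional to $N$. It gives $\tau[k_0,k_1)\geq2\delta N$ for a fixed $\delta>0$. Let $k_*$ minimize $\tau[k_0,k)-\delta(k-k_0)$ over $k_0\leq k\leq k_1$. Then
\[
\tau[k_*,k_*+t)\geq\delta t\qquad(0\leq t\leq k_1-k_*).
\]
Also $\tau[k_*,k_1)\geq\delta N$, so $k_1-k_*\to\infty$. The pairs $(D(k_*+t),Y(k_*+t))$ are bounded. Along a subsequence of $N$ they converge for every $t$. By \eqref{Y} and \eqref{defect}, the limit satisfies \eqref{Z}. It also satisfies $\tau[0,t)\geq\delta t$ and \eqref{bal}, so it is persistent.
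\end{proof}

\begin{R}
The linear rate in (c) holds at the times when an agent steps, which the agent knows in advance. In between, its state is displaced as in \eqref{orbit}, and in general the agents do not reach consensus. This displacement takes the place of the second variable in \cite{EXTRA,QuLi}. If all agents shared one step size, \eqref{Z} would force $Z(k)=0$ at every step. Two successive steps would then give $A^tJ=0$ for some $t$, which is exact averaging.
\end{R}

\subsection{Networks with Linear Convergence}
For $n=2$, the second eigenvalue of $A$ is $\lambda=1-a_{12}-a_{21}$. Define
\[
g=\lambda\ \text{ if }\lambda>0,\qquad g=\frac{\lambda^2}{1+\lambda}\ \text{ if }\lambda<0 .
\]

\begin{T}\label{T2}
(a) For $n=2$, the statements of Theorem~\ref{T1} hold if and only if $\lambda=0$ or $g^2\geq a_{12}a_{21}$. For symmetric weights, this means
\[
\lambda\geq1/3,\qquad\lambda=0,\qquad\text{or}\qquad\lambda\leq-1/\sqrt3 .
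\]
(b) They also hold for $n=3$, with indices modulo $3$ and
\[
a_{ii}=\frac{9+\sqrt{21}}{22},\quad a_{i-1,i}=\frac{9-\sqrt{21}}{22},\quad a_{i+1,i}=\frac{2}{11}.
\]
Here agent $k\bmod 3$ alone steps at time $k$, with a constant step size.
\end{T}
\begin{proof}
(a) We prove sufficiency here. Necessity is case (i) of Theorem~\ref{T3}. If $\lambda=0$, then $A=\one q^T$, and we take $Z=0$ and $\alpha_i=1/q_i$.

Let $\lambda\neq0$. Write the rows of $Z$ as $z_i(1,-1)$ and put $s=z_1-z_2$. A step of size $\alpha$ adds $\alpha/2$ to $z_1$ if agent 1 takes it, and subtracts $\alpha/2$ from $z_2$ if agent 2 does. Suppose that $z_i(k)=0$ and that the only step in $[k,k+t)$ is taken by agent $i$ at time $k$. Then $z_l(k+t)=0$ if and only if the first equation below holds, and in that case so does the second:
\begin{equation}\label{two}
\alpha_i(k)=2s(k)\frac{(A^t)_{l,3-i}}{(A^t)_{li}},\qquad s(k+t)=\frac{\lambda^t}{(A^t)_{li}}\,s(k).
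\end{equation}
Hence, starting from $z=(0,-1)$, any sequence of choices $(l,t)$ with $\lambda^t>0$ defines an unbiased schedule.

With $m_t=(1-\lambda^t)/(1-\lambda)$, we have
\[
A^t=\begin{pmatrix}\lambda^t+a_{21}m_t&a_{12}m_t\\ a_{21}m_t&\lambda^t+a_{12}m_t\end{pmatrix}.
\]
Among the $t\geq1$ with $\lambda^t>0$, the ratio $\lambda^t/m_t$ is largest for the smallest one, $t_0\in\{1,2\}$, where it equals $g$. This has two consequences.
\begin{itemize}
\item A \emph{stay} ($l=i$) multiplies $s$ by at most $g/(g+\eta)<1$.
\item Two \emph{switches} ($l\neq i$) in opposite directions multiply $s$ by at most $g^2/(a_{12}a_{21})$, with equality when both use $t_0$.
\end{itemize}
Suppose that $g^2\geq a_{12}a_{21}$. Use $t=t_0$ throughout and repeat the following cycle: switch twice, then stay as long as $s>1$. The cycles have bounded length, and $s$ remains in a compact subset of $(0,\infty)$. By \eqref{two}, the schedule is persistent.

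(b) Let $\omega$ be a primitive cube root of unity and $b=(1,\omega,\omega^2)^T$. Real matrices $Z$ with zero row sums correspond bijectively to vectors $z=Zb\in\mathbb C^3$, and \eqref{Z} becomes
\[
z(k+1)=A\big(z(k)+D(k)b\big),\qquad D(k)z(k)=0 .
\]
Let $Pe_i=e_{i+1}$ and $B=P^{-1}A$. The circulant $B$ has diagonal entries $2/11$, determinant $2/11$ and diagonal cofactors $-1/11$. The submatrix of $B^{-1}$ on the indices $1,2$ therefore has trace $-1$ and determinant $B_{00}/\det B=1$. So it has an eigenvector $(z_1,z_2)$ with eigenvalue $\omega^{-1}$.

For $z=(0,z_1,z_2)^T$ we get $B(z+\alpha e_0)=\omega z$ with some $\alpha\in\mathbb C$. Here $\alpha\neq0$, since $\omega$ is not an eigenvalue of a positive stochastic matrix. Rescale $z$ to make $\alpha>0$. As $P$ and $B$ commute, $z(k)=\omega^kP^kz$ and $D(k)=\alpha e_ke_k^T$ solve the recursion.
\end{proof}

\begin{R}
For $a_{12}=a_{21}=1/3$, the two agents simply alternate with any constant step size $\alpha\in(0,1/L]$. Examples with any number of agents follow by replacing each agent with a cluster whose members use the same row of weights and share the corresponding column equally. If the step sizes are multiplied by the cluster sizes, each cluster acts as one agent holding the sum of its members' objectives.
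\end{R}

\begin{R}
If the weights may be chosen and may vary in time, the same mechanism works on every connected undirected graph. Let a token tour a spanning tree, and let $n_l$ be the size of the branch at $l$ pointing away from the token. To move the token from $i$ to $j$, agent $i$ first averages its state, with weight $1$, and those of its other tree neighbors $l$, with weights $n_l$. Agent $j$ then forms $((n-n_j)x_i+n_jx_j)/n$ and takes a step of size $\alpha\in(0,1/L]$.

Define $y_1,\dots,y_n$ by requiring that the token holder $i$ store $y_i$ and that every other agent store the mean of $y$ over its branch. A move replaces $y_j$ by $\bar y-\alpha\nabla f_j(\bar y)$, where $\bar y$ is the overall mean. This is the update of \cite{Finito,DIAG}. By \eqref{contr}, each tour multiplies $\max_j\|y_j-x^\star+\alpha\nabla f_j(x^\star)\|$ by at most $1-\alpha\mu$. Unlike in finite-time averaging \cite{HSJ}, all the matrices used are invertible.
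\end{R}

\subsection{Networks without Linear Convergence}
\begin{T}\label{T3}
Let Assumptions \ref{A1}--\ref{A3} hold, together with one of the following conditions.
\begin{itemize}
\item[(i)] $n=2$, $\lambda\neq0$ and $g^2<a_{12}a_{21}$.
\item[(ii)] $0<|\det A|<\eta$.
\item[(iii)] $n\geq3$ and $A=I-\gamma\mathcal L$, where $\mathcal L$ is the Laplacian of a connected weighted undirected graph and $\gamma$ is transcendental over the field generated by the entries of $\mathcal L$.
\end{itemize}
Then, for every fixed $Q>0$, as $N\to\infty$,
\[
E_N=\exp\big(-\Theta(N^{1/2})\big),\qquad E_N(Q)=\exp\big(-\Theta(N^{1/3})\big).
\]
\end{T}
For a given $\mathcal L$, condition (iii) excludes only countably many $\gamma$. Condition (ii) holds for every invertible $A$ with $n>(2/\eta)\ln(1/\eta)$. Indeed, each row has squared Euclidean length at most $1-\eta$, so Hadamard's inequality gives $|\det A|\leq(1-\eta)^{n/2}$. In all three cases $A$ is invertible.

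Call an unbiased schedule, bounded or not, \emph{lasting} if there are $\delta>0$ and infinitely many intervals $[k,k')$ of bounded length such that $\sigma_i[k,k')\geq\delta$ for all $i$ and some agent steps at time $k'$. We first exclude such schedules, and then turn their absence into a rate.

\begin{Lm}\label{L2}
Under (i), (ii) or (iii), there is no lasting unbiased schedule.
\end{Lm}
\begin{proof}
Suppose there is one, and call the intervals in the definition windows. Let $H=\one^\perp$ and $U_i=e_i^\perp$ in $\mathbb R^n$. Let $\Pi(s)$ be the projection that sets to zero the coordinates of the agents stepping at time $s$. By \eqref{Z},
\begin{equation}\label{back}
Z(s)=\Pi(s)A^{-1}Z(s+1).
\end{equation}
If agent $j$ steps at time $s$, then also $\alpha_j(s)b_j=(A^{-1}Z(s+1)b)_j$ for $b\in H$. For $s$ in a window $[k,k')$, it follows that
\begin{equation}\label{obs}
\alpha_j(s)b_j=\psi^TZ(k')b\qquad(b\in H).
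\end{equation}
The vector $\psi$ depends only on $j$, on $k'-s$, and on the \emph{pattern} of the window, that is, the list of the sets of agents stepping at $k,\dots,k'$.

There are finitely many patterns, and in each window every agent has a step whose size is bounded below. Hence $\|Z(k')b\|\geq c\|b\|$ on $H$, uniformly over the windows. By \eqref{back}, $Z(s)$ is injective on $H$ at all times after the first window, and we consider only these times. If agent $i$ steps at time $s$, then $Z(s)$ maps $H$ bijectively onto $U_i$. In particular, no two agents step at once.

Put $W(s)=Z(s)+\one\one^T$. For $b\in H$ and $a\in\mathbb R$ we have $W(s)(b+a\one)=Z(s)b+na\one$, and the entry of a stepping agent equals $na$. So $W(s)$ is invertible whenever an agent steps, and
\begin{equation}\label{detlow}
|\det W(k')|\geq c\quad\text{at the ends of the windows.}
\end{equation}

Consider two consecutive steps, by agent $i$ at time $s$ and by agent $l$ at time $s+t$. Then $W(s+t)=A^tW'$, where $W'=W(s)+D(s)J$ differs from $W(s)$ only in row $i$. Row $i$ of $W(s)$ and row $l$ of $A^tW'$ both equal $\one^T$. By linearity of the determinant in row $i$, $\det W(s)=(A^t)_{li}\det W'$. Therefore
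\begin{equation}\label{vol}
(A^t)_{li}\det W(s+t)=(\det A)^t\det W(s).
\end{equation}
In particular $(A^t)_{li}\neq0$, so $(A^t)_{li}\geq\eta^t$.

\emph{Case (i).} Equations \eqref{two} apply to all pairs of consecutive steps. The first forces $z_1-z_2>0$ at each step, and the second then forces $\lambda^t>0$. By the bounds on stays and switches, $z_1-z_2$ tends to zero along the steps. By \eqref{two} and \eqref{pos}, so do the step sizes, and the schedule is not lasting.

\emph{Case (ii).} By \eqref{vol}, $\det W$ tends to zero along the steps, contradicting \eqref{detlow}.

\emph{Case (iii).} Take two windows with the same pattern, ending at $k'<k''$. Both $Z(k')$ and $Z(k'')$ map $H$ onto the same hyperplane. By \eqref{obs}, the map $Z(k')^{-1}Z(k'')$ of $H$ multiplies each coordinate by a constant. These constants are equal, since the image of each $e_i-e_j$ lies in $H$. Hence $Z(k'')$ is a multiple of $Z(k')$.

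For consecutive steps as above, $Z(s+t)=MZ(s)$, where $M:U_i\to U_l$ is given by
\[
My=A^t\big(y+\varphi(y)e_i\big),\qquad\varphi(y)=-\frac{(A^ty)_l}{(A^t)_{li}} .
\]
So the product of the maps $M$ between $k'$ and $k''$ is a multiple of the identity. Keep the agents and times fixed, and regard $\gamma$ as a variable. The entries of the product are rational functions of $\gamma$ over the field in (iii). By transcendence, the product is a multiple of the identity for every value of $\gamma$ at which the denominators do not vanish.

Take $\gamma=1/\nu$, where $\nu$ is the largest eigenvalue of $\mathcal L$. No $e_i$ is an eigenvector of $\mathcal L$, so $\nu>\mathcal L_{ii}$. Thus $A_0=I-\mathcal L/\nu$ is nonnegative with the same support as $A$, and the denominators are positive. Let $0\neq w\in\ker A_0$. Since $w\perp\one$, the vector $w-w_ie_i\in U_i$ is nonzero, and $M$ sends it to zero. The product is therefore singular, and being a multiple of the identity, it is zero.

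Let $S$ be the range of the symmetric matrix $A_0$. Each $M$ maps $U_i\cap S$ into $U_l\cap S$. If $y\in U_i\cap S$ and $My=0$, then $y+\varphi(y)e_i\in\ker A_0=S^\perp$, and taking the inner product with $y$ gives $y=0$. So the product is injective on a space of dimension at least $\dim S-1$. This is a contradiction unless $\dim S=1$.

If $\dim S=1$, then $A=\zeta I+(1-\zeta)\one\one^T/n$ with $\zeta=1-\gamma\nu$. Identify each $U_i$ with $\mathbb R^n/\mathbb R\one$. As $\zeta\to0$, the map $\zeta^{-t}M$ tends to
\[
y\mapsto y+(ny_i-\one^Ty)e_i .
\]
This map preserves the lattice $\mathbb Z^n/\mathbb Z\one$ and has determinant $n$. The product of these limits is thus $\kappa I$, where the integer $\kappa$ is divisible by any prime $p$ dividing $n$. Modulo $p$, however, every factor fixes the class of $e_1-e_2$, which is nonzero because $n\geq3$. This is again a contradiction.
\end{proof}

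\begin{Lm}\label{L3}
Let $A$ be invertible and admit no lasting unbiased schedule. There are $c,C,K,T$, depending only on $A,\mu,L,\bar\alpha$, such that in the setting of Lemma~\ref{L1},
\begin{equation}\label{hull}
\|Y(k)\|\leq\osc Y(k)+Cr\qquad(k_0\leq k\leq k_1).
\end{equation}
Moreover, if $k_0\leq k<k_1$ and $\|Y(k)\|\geq Kr$, then
\begin{equation}\label{grow}
\tau(k)\leq C\|Y(k)\|,\quad c\|Y(k)\|\leq\|Y(k+1)\|\leq C\|Y(k)\| .
\end{equation}
If in addition $k+T\leq k_1$, then $\|Y(k+t)\|\leq\frac12\|Y(k)\|$ for some $1\leq t\leq T$.
\end{Lm}
\begin{proof}
By \eqref{defect}, the step sizes that an agent uses in $[k_0,k_2)$ while its row of $Y$ has norm above $r$ sum to at most $r$. By \eqref{mass}, each row therefore has norm at most $r$ at some time in $[k_1,k_2)$.

Let $t\geq k$ be the first time at which some row has norm at most $r$. Then $\tau[k,t)\leq nr$, so $\|Y(t)-A^{t-k}Y(k)\|\leq Cr$. Thus a convex combination of the rows of $Y(k)$ has norm at most $Cr$, which proves \eqref{hull}.

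Next we show that for $k_0\leq k<k'\leq k_1$,
\begin{equation}\label{harn}
\max_i\sigma_i[k,k')\leq C\big(\|Y(k)\|+\min_i\sigma_i[k,k')+r\big).
\end{equation}
Let $a_{ji}>0$ with $i\neq j$, and let $t\geq k'$ be the first time at which row $j$ has norm at most $r$. Then $\sigma_j[k',t)\leq r$. Expand entry $j$ of $Y(t)(e_i-e_j)$ by \eqref{Y}, starting from time $k$. Using \eqref{pos} and \eqref{defect}, we find
\[
2r\geq\eta^n\sigma_i[k,k')-\sigma_j[k,k')-r-2\|Y(k)\|-2hr^2 .
\]
Chaining this inequality along directed paths gives \eqref{harn}.

Now let $\|Y(k)\|\geq K_0r$ with $K_0=2(1+h)$, and let row $j$ be a largest row of $Y(k)$. Then $\alpha_j(k)\leq r$. So \eqref{harn} with $k'=k+1$ gives both upper bounds in \eqref{grow}. Row $j$ of $A^{-1}Y(k+1)$ has norm at least $\|Y(k)\|-r-hr^2\geq\frac12\|Y(k)\|$, which gives the lower bound.

Suppose that the last assertion fails for $K=T=m$, for every large integer $m$. In the $m$th counterexample, shift time so that $k=0$, and divide $D$ and $Y$ by $\|Y(k)\|\geq mr$. By \eqref{grow}, the rescaled matrices at each fixed time are bounded in $m$. Pass to a subsequence along which they converge at every time. The rescaled products $DY$ are at most $m^{-2}$, and the rescaled last term of \eqref{Y} is at most $h/m$. The limit is therefore an unbiased schedule $(D,Z)$ with $\|Z(s)\|\geq\frac12$ for all $s$. It satisfies \eqref{hull}--\eqref{harn} with $Z$ in place of $Y$ and $r=0$.

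Since $\inf_s\|Z(s)\|>0$, there are infinitely many $k$ such that $\|Z(s)\|\geq\frac12\|Z(k)\|$ for all $s\geq k$. Fix one and put $\Delta=\|Z(k)\|$. By \eqref{hull} and \eqref{mix},
\[
\frac\Delta2\leq\|Z(k+t)\|\leq C\rho^t\Delta+C\sum_{s=0}^{t-1}\rho^{t-s}\tau(k+s).
\]
Summing over $1\leq t\leq T_1$ gives $\tau[k,k+T_1)\geq(cT_1-C)\Delta$. By \eqref{harn}, for a large $T_1$ independent of $k$, every agent has $\sigma_i[k,k+T_1)\geq\Delta\geq\frac12$.

If nobody stepped in the next $T_2$ iterations, then \eqref{hull}, \eqref{mix} and \eqref{grow} would give $\|Z(k+T_1+T_2)\|\leq C^{T_1+1}\rho^{T_2}\Delta$. This is below $\Delta/2$ for a large $T_2$ independent of $k$, which is impossible. So the limit schedule is lasting, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
We start with the lower bounds. Suppose that $\mathcal E_N(D)\leq e^{-\ell}$ with $N$ large. We may assume $\ell\geq N^{1/3}$, and \eqref{mass} gives $\ell\leq CN$. By Lemma~\ref{L2}, Lemma~\ref{L3} applies.

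Call a maximal interval of times in $[k_0,k_1]$ on which $\|Y\|\geq Kr$ a \emph{run}, and call the value of $\|Y\|$ at its first time its \emph{height}. By Lemma~\ref{L3}, a run splits into pieces of length at most $T$ whose initial values decrease by a factor of at least two from each piece to the next. By \eqref{grow}, the sum of $\|Y\|$ over a run is then at most $C$ times its height.

Let $\Delta_1,\dots,\Delta_R$ be the heights that exceed $\sqrt r$. By the lower bound in \eqref{grow}, such a run lasts at least $c\ln(1/(K\sqrt r))\geq c\ell$ iterations, unless it ends at $k_1$. Hence $R\leq CN/\ell$.

From $D(k)J=A^{-1}Y(k+1)-(I-hD(k))Y(k)$ we get $\tau(k)\leq C(\|Y(k)\|+\|Y(k+1)\|)$ for all $k$. With \eqref{mass},
\begin{equation}\label{count}
c\ell\leq\sum_{k=k_0}^{k_1}\|Y(k)\|\leq CN\sqrt r+C\sum_{m=1}^R\Delta_m .
\end{equation}
Here $N\sqrt r\leq1$ and $\Delta_m\leq1/h$. So $\ell\leq CN/\ell$, that is, $\ell\leq C\sqrt N$.

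Suppose also that $\sum_{i,k}\alpha_i(k)^2\leq Q$. If the run of height $\Delta_m$ starts at time $k$, then \eqref{hull}, \eqref{Y} and \eqref{mix} give
\[
\Delta_m\leq2\osc Y(k)\leq C\sum_{s<k}\rho^{k-s}\tau(s).
\]
By Young's inequality for convolutions, $\sum_m\Delta_m^2\leq CQ$. Now \eqref{count} and the Cauchy--Schwarz inequality give $\ell\leq C\sqrt{QN/\ell}$, that is, $\ell\leq C(QN)^{1/3}$.

For the upper bounds we separate the steps by averaging rounds, as in \cite{Chen,Berahas}. Let $0<\beta\leq\min\{\bar\alpha,1/L\}$. Use $\alpha_i=\beta\min_jq_j/q_i$ at the start of each of $\lfloor N/m\rfloor$ periods of length $m$, and zero otherwise. Then $\sum_iq_i\alpha_i\nabla f_i(x^\star)=0$. By \eqref{contr} and \eqref{mix}, one period takes $u=\max_i\|v_i-x^\star\|$ to at most $(1-c\beta)u+C\beta\rho^m$. Therefore
\begin{equation}\label{up}
\max_i\|v_i(N)-x^\star\|\leq e^{-c\beta\lfloor N/m\rfloor}+C\rho^m .
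\end{equation}
For $E_N$, take $\beta$ constant and $m=\lceil\sqrt N\rceil$. For $E_N(Q)$, take $m=\lceil N^{1/3}\rceil$ and $\beta=\sqrt{Q/n}\,N^{-1/3}$, so that the squared step sizes sum to at most $n\beta^2N/m\leq Q$.
\end{proof}

\begin{R}
Theorem~\ref{T3} measures what is gained by dropping square summability, as proposed in \cite{WR}. On the networks it covers, every square summable schedule has worst-case error at least $\exp(-CN^{1/3})$. Small step sizes by themselves cost much less. Taking $m=\lceil\sqrt{\beta N}\rceil$ in \eqref{up} gives the error $C\exp(-c\sqrt{\beta N})$, so the exponent $1/2$ survives when $\beta$ tends to zero slowly with $N$.
\end{R}

\section{Conclusions}
With non-uniform step sizes, the distributed gradient method can reach the exact minimizer at a linear rate without an auxiliary variable. This is possible precisely when the network admits a persistent unbiased schedule. For two agents we found the exact threshold. Below it, and on typical larger networks, the optimal error is $\exp(-\Theta(\sqrt N))$, and it becomes $\exp(-\Theta(N^{1/3}))$ when the sum of the squared step sizes is bounded. We have not determined whether some invertible symmetric matrix with $n\geq3$ admits a linear rate. Our lower bounds also do not cover negative or adaptive step sizes.

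\begin{thebibliography}{99}
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~1, 2009.
\bibitem{NOP} A. Nedi\'c, A. Ozdaglar, and P. A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~4, 2010.
\bibitem{Yuan} K. Yuan, Q. Ling, and W. Yin, ``On the convergence of decentralized gradient descent,'' \emph{SIAM J. Optim.}, vol.~26, no.~3, 2016.
\bibitem{Chen} A. I. Chen and A. Ozdaglar, ``A fast distributed proximal-gradient method,'' in \emph{Proc. Allerton Conf.}, 2012.
\bibitem{Berahas} A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei, ``Balancing communication and computation in distributed optimization,'' arXiv:1709.02999, 2017.
\bibitem{EXTRA} W. Shi, Q. Ling, G. Wu, and W. Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, vol.~25, no.~2, 2015.
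\bibitem{QuLi} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, 2018.
\bibitem{NOSU} A. Nedi\'c, A. Olshevsky, W. Shi, and C. A. Uribe, ``Geometrically convergent distributed optimization with uncoordinated step-sizes,'' arXiv:1609.05877, 2016.
\bibitem{Sund} A. Sundararajan, B. Van Scoy, and L. Lessard, ``A canonical form for first-order distributed optimization algorithms,'' arXiv:1809.08709, 2018.
\bibitem{WR} P. Wang and W. Ren, ``Distributed subgradient-based multi-agent optimization with more general step sizes,'' arXiv:1602.00048, 2016.
\bibitem{AP} J. M. Altschuler and P. A. Parrilo, ``Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule,'' \emph{J. ACM}, vol.~72, no.~2, 2025.
\bibitem{JH} Y. Jeong and Y. Hong, ``Silver rate is sharp for gradient descent,'' arXiv:2611.30100, 2026.
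\bibitem{Finito} A. Defazio, J. Domke, and T. Caetano, ``Finito: A faster, permutable incremental gradient method for big data problems,'' in \emph{Proc. ICML}, 2014.
\bibitem{DIAG} A. Mokhtari, M. G\"urb\"uzbalaban, and A. Ribeiro, ``Surpassing gradient descent provably: A cyclic incremental method with linear convergence rate,'' \emph{SIAM J. Optim.}, vol.~28, no.~2, 2018.
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge Univ. Press, 2013.
\bibitem{HSJ} J. M. Hendrickx, G. Shi, and K. H. Johansson, ``Finite-time consensus using stochastic matrices with positive diagonals,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~4, 2015.
\end{thebibliography}
\end{document}
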